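# Separated Trust Regions without a Maximum over States: An Exact Criterion for Maximum Entropy Policy Improvement

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study performance bounds for Gaussian policies in maximum entropy reinforcement learning. The bound of Zou et al. requires the change of variance to be limited in every state. We replace this condition by two averages over the states that the old policy visits, one for the mean and one for the variance. Under a mild regularity condition, a single series decides which averages work. If it converges, the surrogate error is at most linear in the two averages. If it diverges, arbitrarily small trust regions contain updates that improve the surrogate and lose an arbitrary amount of performance. Average KL-divergence fails this test. Exponential averages with rates $\lambda_\mu,\lambda_\sigma$ pass it exactly when $1/\lambda_\mu+1/\lambda_\sigma<(1-\gamma)/\gamma$. For these we give an explicit penalty, which also lowers the horizon factor of Zou et al. from $(1-\gamma)^{-2}$ to the optimal $(1-\gamma)^{-3/2}$.

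## KEYWORDS

Reinforcement learning, Trust region, Entropy maximization, Performance bound

## 1 INTRODUCTION

Trust region methods optimize a surrogate built from the old policy's data and keep the update small enough for the surrogate to remain accurate. Their guarantees fall into two groups.

The first group uses the largest policy change over all states. It includes the bounds of Kakade and Langford [8], Pirotta et al. [13] and Schulman et al. [16]. Li et al. [11] recently lowered the dependence on the episode length from quadratic to the power $3/2$.

The second group averages the change under the old policy, as implementations do. Achiam et al. [2] and Qi et al. [14] use average total variation. Li, Clavette and He [10] and Vaswani et al. [18] use average KL-divergence. Ao et al. [3] combine averages with maxima. These results need a uniform bound on rewards or advantages.

In the maximum entropy framework [7, 19], the new policy's entropy is part of its payoff. Gaussian entropy is unbounded, so a uniform bound on the payoff becomes a constraint on the update in every state. Zou et al. [20] accordingly assume a bound on the log-ratio of standard deviations over all states. Sanokowski et al. [15] also control an entropy correction through per-state divergence bounds. Separate constraints on mean and covariance are used in [1, 12, 20]. To our knowledge, it has not been determined which on-policy averages can take the place of the all-state condition.

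This paper answers that question. Theorem 3.3 gives a necessary and sufficient condition on a pair of separated trust regions, together with a bound that contains no maximum of the policy change. Theorem 3.4 makes the bound explicit for exponential averages. Section 4 shows that both its order and its range of validity are optimal.

## 2 PRELIMINARIES

### 2.1 Maximum Entropy Objective

Consider an MDP with a standard Borel state space, actions in $\mathbb R^n$, reward $r$ and discount $\gamma\in(0,1)$. The old and new policies are
$$\pi(\cdot|s)=\mathcal N(\mu(s),\Sigma(s)),\qquad \tilde\pi(\cdot|s)=\mathcal N(\tilde\mu(s),\tilde\Sigma(s)),$$
with positive definite covariances. Expectations over their trajectories are written $\mathbb E$ and $\tilde{\mathbb E}$. Up to a constant, the entropy is $\mathcal H(s,\pi)=\frac12\log\det\Sigma(s)$. For a temperature $\alpha>0$, the soft performance is
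$$J_T(\pi)=\mathbb E\sum_{t\ge0}\gamma^t\big[r(s_t,a_t)+\alpha\mathcal H(s_t,\pi)\big].$$

Let $T_\pi$ be the soft value function. The soft advantage is
$$A(s,a)=r(s,a)+\alpha\mathcal H(s,\pi)+\gamma\,\mathbb E[T_\pi(s')\mid s,a]-T_\pi(s),$$
and it has mean zero under $\pi(\cdot|s)$. As in [20], we assume $|A|\le\delta$. We also assume that the discounted sums of $|r|$, $|\mathcal H(\cdot,\pi)|$ and $|T_\pi|$ are integrable under both policies. This holds, for example, if the rewards and the old entropy are bounded. Nothing is assumed about the new entropy.

For a process $Z_t$, write
$$\mathbf E Z=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E Z_t .$$
For a function of the state, this is its average under the normalized visitation distribution of the old policy.

### 2.2 Surrogate and Conditional Bound

Put $\bar A(s)=\mathbb E_{a\sim\tilde\pi}A(s,a)$ and $h(s)=\mathcal H(s,\tilde\pi)-\mathcal H(s,\pi)$. Define the likelihood ratios
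$$\ell_t=\frac{\tilde\pi(a_t|s_t)}{\pi(a_t|s_t)},\qquad L_t=\prod_{j<t}\ell_j,\qquad L_0^+=1,\quad L_t^+=\ell_{t-1}.$$
We treat two surrogates:
$$F_\pi(\tilde\pi)=J_T(\pi)+\frac{\mathbf E[\bar A+\alpha h]}{1-\gamma},\qquad F^+_\pi(\tilde\pi)=J_T(\pi)+\frac{\mathbf E[\bar A+\alpha L^+h]}{1-\gamma}.\tag{1}$$
The second evaluates the entropy change one step ahead. It is equation (17) of [20], with the factor $\gamma$ restored in front of the next-state term. Without that factor, a constant $h$ is overcounted by $\alpha h$.

Theorem 3.2 of [20], in the form of equation (21) there, states that for a conservative update of size $\beta$,
$$J_T(\tilde\pi)\ge F^+_\pi(\tilde\pi)-\frac{2\beta\gamma(\beta\delta+\zeta)}{(1-\gamma)^2}\qquad\text{if }\ \alpha\sup_s|h(s)|\le\zeta.\tag{2}$$
Its proof uses $\beta$ to bound the probability that the coupled policies disagree. Thus $\beta$ is at least their largest total variation distance, and both $\beta$ and $\zeta$ constrain every state.

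## 3 SOFT POLICY WITH ON-POLICY TRUST REGIONS

### 3.1 Separating Mean and Variance

Let $e^{2v_1},\dots,e^{2v_n}$ be the eigenvalues of $\Sigma^{-1}\tilde\Sigma$, so that $h=\sum_jv_j$. With $k(v)=\frac12(e^{2v}-1-2v)$, the Gaussian KL-divergence splits as
$$K=D_{KL}(\tilde\pi\|\pi)=K_\mu+K_\sigma,$$
$$K_\mu=\tfrac12(\tilde\mu-\mu)^\top\Sigma^{-1}(\tilde\mu-\mu),\qquad K_\sigma=\sum_jk(v_j).$$
We need two elementary facts (see Appendix A). The second is the performance difference identity of [8, 20].

**Lemma 3.1.** *In every state,*
$$|\bar A|\le\delta\min\{1,\sqrt{2K}\},\qquad -\sqrt{nK_\sigma}-K_\sigma\le h\le\sqrt{nK_\sigma}.$$

**Lemma 3.2.** *If $\mathbf E[(1+L)|h|]<\infty$, then*
$$J_T(\tilde\pi)-F_\pi(\tilde\pi)=\frac{\mathbf E[(L-1)(\bar A+\alpha h)]}{1-\gamma}.\tag{3}$$

### 3.2 An Exact Criterion

A *shape* is a continuous, strictly increasing function $\Phi:[0,\infty)\to[0,\infty)$ with $\Phi(0)=0$ and $\Phi(u)\ge u$. Two shapes define the separated trust regions
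$$\mathbf E\,\Phi_\mu(K_\mu)\le\epsilon,\qquad \mathbf E\,\Phi_\sigma(K_\sigma)\le\epsilon .$$

A *reach* of $\Phi$ is a positive, continuous, increasing function $R$ on a half-line $[\underline x,\infty)$, $\underline x>0$, such that $\log\Phi(R(x))-x$ is bounded. It describes the divergence that can be afforded on states of probability about $e^{-x}$. Necessarily $R(x)\to\infty$.

We call $\Phi$ *regular* if it has a reach that is either concave, or convex with $R(x)/x\to\infty$. Shapes with the following growth at infinity, up to constant factors, are regular.

| Growth of $\Phi(u)$ | Reach $R(x)$ |
|---|---|
| $u^p$, $p\ge1$ | $e^{x/p}$ |
| $\exp(\lambda u^p)$, $\lambda,p>0$ | $(x/\lambda)^{1/p}$ |
| $(j+1)$-fold exponential of $u$ | $j$-fold logarithm of $x$ |

Given two regular shapes, fix reaches $R_\mu,R_\sigma$ of this kind and set
$$G(x)=x+R_\mu(x)+R_\sigma(x),\qquad x_{t+1}=G(x_t),\qquad S=\sum_{t\ge0}\gamma^tR_\sigma(x_t).\tag{4}$$
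Whether $S$ is finite does not depend on $x_0$, because $G$ is increasing and every orbit tends to infinity.

**Theorem 3.3.** *Let $\Phi_\mu,\Phi_\sigma$ be regular shapes, and put $\Psi=\Phi_\mu(K_\mu)+\Phi_\sigma(K_\sigma)$.*

*(a) If $S<\infty$, there is a constant $C$, depending only on $\gamma$ and the shapes, such that for every MDP and all Gaussian policies with $\mathbf E\Psi<\infty$,*
$$\big|J_T(\tilde\pi)-F_\pi(\tilde\pi)\big|\le C\,(\delta+\alpha\sqrt n)\,\mathbf E\big[\Phi_\mu(K_\mu)+\Phi_\sigma(K_\sigma)\big].\tag{5}$$
*The same holds with $F^+$ in place of $F$.*

*(b) If $S=\infty$, then for every $n$ and all $\alpha,\epsilon,M>0$ there are a finite-state MDP and Gaussian policies with $r=0$, $A=0$ and $\mathbf E\Psi\le\epsilon$, such that*
$$F_\pi(\tilde\pi)>J_T(\pi),\qquad J_T(\tilde\pi)<\min\{J_T(\pi),F^+_\pi(\tilde\pi)\}-M .$$

The proofs are in Appendices B and C. Informally, $x_t$ is the log-likelihood ratio that the new policy can accumulate in $t$ steps. The states it then occupies have probability about $e^{-x_t}$ under the old policy. There it can afford a further divergence $R_\mu(x_t)+R_\sigma(x_t)$, and it can lose about $R_\sigma(x_t)$ units of entropy. The series $S$ is the discounted total of these losses.

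The lower bound on $J_T(\tilde\pi)$ given by (5) equals $J_T(\pi)$ at $\tilde\pi=\pi$. Any update that increases this lower bound therefore increases the soft performance.

### 3.3 Exponential Trust Regions of Mean and Variance

For $i\in\{\mu,\sigma\}$ and rates $\lambda_i\in(0,\infty]$, consider the regions
$$\frac1{\lambda_i}\log\mathbf E\,e^{\lambda_iK_i}\le\epsilon_i .\tag{6}$$
For $\lambda_i=\infty$, this means $\sup_sK_i\le\epsilon_i$. Define
$$c=\frac\gamma{1-\gamma},\qquad\theta=c\Big(\frac1{\lambda_\mu}+\frac1{\lambda_\sigma}\Big),\qquad\kappa=\frac{\epsilon_\mu+\epsilon_\sigma}{1-\theta},\qquad\kappa_i=\epsilon_i+\frac{c\kappa}{\lambda_i}.$$
For $\theta<1$, these satisfy $\kappa_\mu+\kappa_\sigma=\kappa$.

**Theorem 3.4.** *If (6) holds and $\theta<1$, then*
$$J_T(\tilde\pi)\ge F_\pi(\tilde\pi)-\frac{\sqrt\gamma\,\big(2\delta\kappa+\alpha\sqrt{2n\kappa\kappa_\sigma}\big)}{(1-\gamma)^{3/2}}-\frac{\alpha\kappa_\sigma}{1-\gamma}.\tag{7}$$
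*The same holds for $F^+$ with the two $\alpha$-terms doubled.*

See Appendix D for the proof.

## 4 ANALYSIS

This section settles three questions by proof rather than experiment: (a) how (7) compares with (2), (b) how large the rates must be, and (c) what a plain average on the mean demands of the variance. The proofs are in Appendix E.

### 4.1 Comparison with the Conditional Bound

Take the setting of (2), with $n=1$ and $\lambda_\mu=\lambda_\sigma=\infty$, and let $\epsilon_i=\sup_sK_i$ be small. Then $\beta$ is at least of order $\sqrt\kappa$, and $\zeta$ is at least of order $\alpha\sqrt{\kappa_\sigma}$. For $\gamma\ge\frac12$, the penalty in (2) is therefore at least of order
$$(1-\gamma)^{-2}\big(\delta\kappa+\alpha\sqrt{\kappa\kappa_\sigma}\big).$$
The penalty in (7) is smaller by a factor of order $\sqrt{1-\gamma}$. This part of the gain is the soft, discounted counterpart of the gain in [11], which assumes bounded rewards and a maximum KL constraint.

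The larger difference is that (7) remains finite when those maxima are infinite. Let $\phi(s)$ be unbounded but sub-Gaussian under the old visitation distribution, and take
$$\tilde\mu=\mu+\tau\sigma\phi,\qquad\tilde\sigma=\sigma e^{-\tau|\phi|}.$$
Then $\sup|h|=\infty$ for every $\tau>0$. So (2) gives nothing, and neither do the bounds of [2, 11, 16] applied to the soft payoff. However, $K_\mu,K_\sigma\le\tau^2\phi^2$, so for fixed finite rates with $\theta<1$ the penalty in (7) is $O(\tau^2)$.

If $\epsilon_\mu=\epsilon_\sigma=\epsilon$ and $\theta\le\frac12$, the penalty in (7) is at most $10(\delta+\alpha\sqrt n)\epsilon(1-\gamma)^{-3/2}$. This order is optimal even under all-state constraints.

**Proposition 4.1.** *Let $\gamma\ge\frac12$ and $0<\epsilon\le1-\gamma$. For all $n,\delta,\alpha$ there is an instance with $K_\mu,K_\sigma\le\epsilon$ in every state and*
$$F_\pi(\tilde\pi)-J_T(\tilde\pi)\ge\frac{(\delta+\alpha\sqrt n)\,\epsilon}{140\,(1-\gamma)^{3/2}} .$$

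### 4.2 Rate Parameter Analysis

**Corollary 4.2.** *Let $\Phi_\mu(u)\asymp\exp(\lambda_\mu u^p)$ and $\Phi_\sigma(u)\asymp\exp(\lambda_\sigma u^q)$ as $u\to\infty$. A bound of the form (5) holds if and only if $p\ge1$, $q\ge1$ and*
$$1+\frac{\mathbf 1\{p=1\}}{\lambda_\mu}+\frac{\mathbf 1\{q=1\}}{\lambda_\sigma}<\gamma^{-q}.\tag{8}$$
*For finite rates and positive radii, the regions (6) admit a finite worst-case penalty if and only if*
$$\frac1{\lambda_\mu}+\frac1{\lambda_\sigma}<\frac{1-\gamma}\gamma .$$

The two regions thus draw on one shared budget. For $\gamma=0.99$ and equal rates, every rate above $198$ gives a guarantee, and the rate $198$ gives none.

### 4.3 Plain Averages

Define the exponential tower by $\mathrm{tow}(0)=1$ and $\mathrm{tow}(t+1)=e^{\mathrm{tow}(t)}$.

**Corollary 4.3.** *Let $\Phi_\mu(u)\asymp u^p$ with $p\ge1$, and let $\Phi_\sigma$ be regular. A bound of the form (5) holds if and only if*
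$$\sum_{t\ \mathrm{large}}\gamma^tR_\sigma(\mathrm{tow}(t))<\infty .$$
*In particular, no fixed number of iterated exponentials suffices for $\Phi_\sigma$. The conclusion of Theorem 3.3(b) also holds for the region $\mathbf E[D_{KL}(\pi\|\tilde\pi)+D_{KL}(\tilde\pi\|\pi)]\le\epsilon$.*

The test can still be passed, for instance by the piecewise linear reach with $R_\sigma(\mathrm{tow}(t))=t$. The corollary explains why Zou et al. need a hard variance cap next to their average KL constraint. With a plain average on the mean, the cap can hardly be relaxed at all. With an exponential average of sufficient rate on the mean, an exponential average on the variance is enough.

## 5 CONCLUSION

We removed the all-state condition from the maximum entropy performance bound and characterized the regular on-policy trust regions that can replace it. For exponential regions, the admissible rates are exact and the penalty has optimal order.

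Three limitations remain. The advantage bound $\delta$ is uniform, as in [20]. The constant in (5) is not optimized. Finally, the averages are population quantities, and certifying an exponential average from finitely many samples requires further tail assumptions.

## 6 APPENDIX

### A. Proofs of Lemmas 3.1 and 3.2

Clearly $|\bar A|\le\delta$. Since $A$ has mean zero under $\pi$, Pinsker's inequality gives $|\bar A|\le2\delta D_{TV}\le\delta\sqrt{2K}$.

For $v\ge0$, we have $k(v)\ge v^2$. For $v<0$, put $y=1-e^{2v}\in(0,1)$. Then $k(v)=\frac12(-\log(1-y)-y)\ge y^2/4$ and $|v|=k(v)+y/2$. Hence
$$k(v)\le|v|\le k(v)+\min\{\tfrac12,\sqrt{k(v)}\}\qquad(v<0).\tag{9}$$
So $-\sqrt{k(v)}-k(v)\le v\le\sqrt{k(v)}$ for every $v$. Summing over the $v_j$ and applying Cauchy–Schwarz proves Lemma 3.1.

For Lemma 3.2, write
$$r(s,a)+\alpha\mathcal H(s,\tilde\pi)=A(s,a)+\alpha h(s)+T_\pi(s)-\gamma\,\mathbb E[T_\pi(s')\mid s,a].$$
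Take the discounted sum under $\tilde\pi$. The value terms telescope to $J_T(\pi)$. Since $\tilde{\mathbb E}f(s_t)=\mathbb E[L_tf(s_t)]$, subtracting (1) gives (3). ∎

### B. Proof of Theorem 3.3(a)

Here and in Appendix C, fix $c_0$ such that $|\log\Phi_i(R_i(x))-x|\le c_0$ for both shapes. The plan is to build a concave potential of the log-likelihood ratio that pays for future entropy losses.

**Step 1. There is a concave nondecreasing function $W$ on a half-line such that**
$$W(x)-\gamma W(G(x))\ge2R_\sigma(x)\quad\text{for all large }x.\tag{10}$$

The reach $R_\sigma$ must be concave. Otherwise $x_{t+1}/x_t\to\infty$ and eventually $R_\sigma(x_t)\ge x_t$, which forces $S=\infty$.

If $R_\mu$ is also concave, every iterate $G^t$ is concave and increasing. Then $W=2\sum_t\gamma^tR_\sigma\circ G^t$ is finite and concave, and it satisfies (10) with equality.

Suppose instead that $R_\mu$ is convex and superlinear. We define $W$ interval by interval along an orbit, as in the classical treatment of iterative functional equations [9]. Put $G_0(x)=x+R_\mu(x)$. Choose $z_0$ so large that the right derivative of $G_0$ at $z_0$ is at least $2/\gamma$, and set
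$$z_t=G_0^t(z_0),\qquad b_t=R_\sigma(z_{t+1}),\qquad w_t=\sum_{j\ge0}\gamma^jb_{t+j},\qquad\Delta_t=w_{t+1}-w_t .$$
The sums are finite because $G_0\le G$. The sequence $b_t$ is nondecreasing and $w_t=b_t+\gamma w_{t+1}$, so $0\le\gamma\Delta_{t+1}\le\Delta_t$.

For $x\in[z_t,z_{t+1}]$, define
$$\vartheta(x)=\frac{G_0^{-t}(x)-z_0}{z_1-z_0},\qquad W_0(x)=w_t+\Delta_t\,\vartheta(x).$$
The function $W_0$ is continuous and nondecreasing. It is concave on each interval, because $G_0^{-t}$ is concave.

At $z_{t+1}$, the left slope of $W_0$ is $\Delta_t\,(G_0^{-t})'_-(z_{t+1})/(z_1-z_0)$, and the right slope is
$$\frac{\Delta_{t+1}\,(G_0^{-1})'_+(z_1)\,(G_0^{-t})'_+(z_{t+1})}{z_1-z_0}.$$
Since $(G_0^{-1})'_+(z_1)\le\gamma/2$, the right slope is at most half the left slope. Thus $W_0$ is concave, and its slope tends to zero.

For $x\in[z_t,z_{t+1}]$,
$$W_0(x)-\gamma W_0(G_0(x))=(1-\vartheta(x))\,b_t+\vartheta(x)\,b_{t+1}\ge R_\sigma(x).$$
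Once the slope is below $\frac12$, we also have $W_0(G(x))\le W_0(G_0(x))+\frac12R_\sigma(x)$. So $W=4W_0$ satisfies (10).

**Step 2. A one-step inequality.** Choose $x_*\ge2$ in the interior of the domain of $W$, and choose $B\ge\max\{1,W'_+(x_*)\}$. Define
$$U(x)=\begin{cases}Bx,&x\le x_*,\\ Bx_*+W(x)-W(x_*),&x>x_*.\end{cases}$$
This function is concave, nondecreasing and $B$-Lipschitz on $\mathbb R$, and $U(x)\ge B\min\{x,2\}$. By (10) and $R_\sigma\to\infty$, there is $x^*\ge x_*$ such that
$$U(y)\ge R_\sigma(y)+2B+\gamma U(G(y))\qquad(y\ge x^*).\tag{11}$$

Let $C_1=\max\{(1+B)e^{x^*},Be^{c_0}\}$. We claim that in every state and for every real $x$,
$$K_\sigma+(1-\gamma)B\min\{x,2\}+\gamma U(x+K)\le U(x)+C_1e^{-x}\Psi .\tag{12}$$

If $x\le x^*$, the left side is at most $U(x)+(1+B)K$. Since $K\le\Psi\le e^{x^*-x}\Psi$, the claim follows.

If $x>x^*$, put $y=\log(e^x+e^{c_0}\Psi)\ge x$. Then $\Phi_i(R_i(y))\ge e^{y-c_0}\ge\Phi_i(K_i)$, so $K_i\le R_i(y)$ and $x+K\le G(y)$. By (11), the left side of (12) is at most
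$$U(y)\le U(x)+B(y-x)\le U(x)+Be^{c_0}e^{-x}\Psi .$$

**Step 3. Summation along the new trajectory.** Put
$$X_t=\log L_t,\qquad u_t=\tilde{\mathbb E}\,U(X_t),\qquad\eta_t=\mathbb E(1-\sqrt{L_t})^2 .$$
The negative part of $X_t$ is integrable under $\tilde\pi$, because $\tilde{\mathbb E}e^{-X_t}=1$. From $\min\{x,2\}\ge2(1-e^{-x/2})$ we obtain
$$\tilde{\mathbb E}\min\{X_t,2\}\ge2(1-\mathbb E\sqrt{L_t})=\eta_t .$$
In particular $u_t\ge0$, and $u_0=0$.

Under $\tilde\pi$, the increment $X_{t+1}-X_t$ has conditional mean $K(s_t)$. Jensen's inequality gives $u_{t+1}\le\tilde{\mathbb E}\,U(X_t+K(s_t))$. Also $\tilde{\mathbb E}[e^{-X_t}\Psi(s_t)]=\mathbb E\Psi(s_t)$. Taking expectations in (12) therefore yields
$$\tilde{\mathbb E}K_\sigma(s_t)+(1-\gamma)\eta_t+\gamma u_{t+1}\le u_t+C_1\mathbb E\Psi(s_t).\tag{13}$$
By induction every $u_t$ is finite. Multiply by $(1-\gamma)\gamma^t$, sum, and discard the nonnegative terminal term:
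$$\mathbf E[LK_\sigma]+(1-\gamma)\,\mathbf E(1-\sqrt L)^2\le C_1\mathbf E\Psi .\tag{14}$$
Bounds on the second term by averages under a single policy are familiar as Hellinger chain rules [6]. It is the first term that needs $S<\infty$.

**Step 4. The surrogate error.** Put $g=|\bar A|+\alpha|h|$ and $D=\sqrt2\,\delta+\alpha\sqrt n$. Lemma 3.1 gives the two bounds
$$g\le D(\sqrt K+K_\sigma),\qquad g\le D(1+2K_\sigma).$$
Consequently, for every $w\ge0$,
$$|w-1|\,g\le5D\big[(1-\sqrt w)^2+K+wK_\sigma\big].\tag{15}$$
For $w\le4$, this follows from the first bound and $|w-1|\le3\min\{1,|1-\sqrt w|\}$. For $w>4$, it follows from the second bound and $w\le4(1-\sqrt w)^2$.

By (14), the integrability condition of Lemma 3.2 holds. Combining (3), (14) and (15) with $w=L$ gives
$$|J_T(\tilde\pi)-F_\pi(\tilde\pi)|\le\frac{5D}{1-\gamma}\Big(1+\frac{C_1}{1-\gamma}\Big)\mathbf E\Psi ,$$
which proves (5).

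For the second surrogate, we have
$$F^+_\pi(\tilde\pi)-F_\pi(\tilde\pi)=\frac{\alpha\,\mathbf E[(L^+-1)h]}{1-\gamma}.\tag{16}$$
Apply (13) at $t=0$ and $t=1$, taking as initial distribution the law of $s_j$ under $\pi$. This gives
$$\mathbb E[\ell_jK_\sigma(s_{j+1})]\le C_1\gamma^{-1}\mathbb E\Psi(s_j)+C_1\mathbb E\Psi(s_{j+1}).$$
Hence $\mathbf E[L^+K_\sigma]\le2C_1\mathbf E\Psi$. Moreover $\mathbf E(1-\sqrt{L^+})^2\le\mathbf EK$, since squared Hellinger distance is at most KL-divergence. Now (15) with $w=L^+$ bounds the absolute value of (16) by $10D(1+C_1)\mathbf E\Psi/(1-\gamma)$. ∎

### C. Proof of Theorem 3.3(b)

The example is a chain of the familiar combination-lock type. The new policy traverses it with constant probability, and the old policy very rarely does.

**Step 1. An orbit with room for noise.** By regularity, $\varrho(x)=G(x)/x$ has a limit in $[1,\infty]$. If the limit were $1$, then $x_t$ would grow subexponentially. Since $R_\sigma(x_t)\le x_{t+1}$, the series $S$ would then converge. So the limit exceeds $1$.

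Each reach satisfies, as $x\to\infty$ and uniformly in $y\ge x$,
$$R(y)-R(x)\ge\big(R(x)/x-o(1)\big)(y-x).$$
For concave $R$, every slope is at least $\lim R(x)/x$. For convex $R$, every slope to the right of $x$ is at least $(R(x)-R(\underline x))/x$.

It follows that, for some $\eta>0$ and all large $x$,
$$G(x+x^{3/4})\ge G(x)+\big(\varrho(x)^{1/4}-o(1)\big)G(x)^{3/4}\ge G(x)+(1+\eta)G(x)^{3/4}.$$
The function $\Gamma(z)=z-z^{2/3}$ is increasing on $[1,\infty)$. Hence, for all large $x$,
$$\Gamma\big(G(x+x^{3/4})\big)\ge G(x)+G(x)^{3/4}.\tag{17}$$

Orbits with large starting points grow at least geometrically. We can therefore choose $x_0$ so large that (17) holds for $x\ge x_0$, that $R_\sigma(x_0)\ge1$, and that $\sum_t2x_t^{-1/3}\le\frac12$. Define
$$y_0=x_0+x_0^{3/4},\qquad y_{t+1}=\Gamma(G(y_t)).$$
By (17) and induction, $y_t\ge x_t+x_t^{3/4}$ for every $t$.

**Step 2. The MDP.** We take $n=1$. For larger $n$, leave the other action coordinates unchanged.

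The states are $0,\dots,N$ and an absorbing state $\star$. The initial state is $0$ with probability $p_0\le\frac12$, and $\star$ otherwise. Rewards are zero and $\pi=\mathcal N(0,1)$ everywhere, so $A=0$.

In state $t$, let $\tilde\pi=\mathcal N(m_t,e^{2v_t})$, where
$$m_t^2/2=R_\mu(y_t),\qquad v_t<0,\qquad k(v_t)=R_\sigma(y_t).$$
From a state $t<N$, the process moves to $t+1$ if the action satisfies $\log\ell_t\ge y_{t+1}-y_t$. All other transitions lead to $\star$. At $\star$, let $\tilde\pi=\mathcal N(0,e^{2v_\star})$, with $v_\star>0$ and $\Phi_\sigma(k(v_\star))\le\epsilon/2$.

**Step 3. The old policy.** By Markov's inequality, $\pi$ passes from $t$ to $t+1$ with probability at most $e^{y_t-y_{t+1}}$. So it reaches state $t$ with probability at most $p_0e^{y_0-y_t}$.

In state $t$ we have $\Psi\le2e^{c_0+y_t}$. By (9) and $K_\sigma\ge1$, we also have $|h|\le2\Psi$ there. Put $\omega=2p_0e^{c_0+y_0}$. The chain then contributes at most $\omega$ to $\mathbf E\Psi$ and at most $2\omega$ to $\mathbf E|h|$.

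Choose $p_0>0$, independently of $N$, so that $\omega\le\min\{\epsilon/2,v_\star/8\}$. Then $\mathbf E\Psi\le\epsilon$ and $\mathbf Eh\ge v_\star/2-v_\star/4>0$. Hence $F_\pi(\tilde\pi)>J_T(\pi)$.

**Step 4. The new policy.** In state $t$, write the action as $m_t+e^{v_t}\xi$, with $\xi$ standard normal. Then
$$\log\ell_t=K+m_te^{v_t}\xi+\tfrac12(e^{2v_t}-1)(\xi^2-1).$$
This has mean $K=G(y_t)-y_t$ and variance at most $m_t^2+\frac12\le2G(y_t)$. The passing threshold lies $G(y_t)^{2/3}$ below the mean. By Chebyshev's inequality, the step fails with probability at most $2G(y_t)^{-1/3}\le2x_t^{-1/3}$.

The new policy thus reaches each state $t\le N$ with probability at least $p_0/2$. Since $|v_t|\ge R_\sigma(x_t)$ by (9),
$$J_T(\tilde\pi)-J_T(\pi)\le\frac{\alpha v_\star}{1-\gamma}-\frac{\alpha p_0}2\sum_{t=0}^N\gamma^tR_\sigma(x_t)\longrightarrow-\infty\qquad(N\to\infty).$$

Finally, $\mathbb E[L_t^+\mathbf 1\{s_t=t\}]\le p_0e^{y_0-y_{t-1}}\le p_0/4$ for all $t\ge t_0$, where $t_0$ does not depend on $N$. Therefore
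$$F^+_\pi(\tilde\pi)-J_T(\tilde\pi)=\frac{\alpha\,\mathbf E[(L^+-L)h]}{1-\gamma}\ge\frac{\alpha p_0}4\sum_{t=t_0}^N\gamma^tR_\sigma(x_t)-O(1),$$
which also tends to infinity. A large enough $N$ gives both conclusions. ∎

### D. Proof of Theorem 3.4

We use two standard inequalities for a probability density $w$ on any probability space. The first is the Donsker–Varadhan inequality [5], which was applied to visitation distributions in [17]:
$$\mathbb E[wZ]\le\mathbb E[w\log w]+\log\mathbb Ee^Z\qquad(Z\ge0).\tag{18}$$
The second is a weighted Pinsker inequality (compare [4]):
$$\big|\mathbb E[(w-1)Z]\big|^2\le2\,\mathbb E[w\log w]\;\mathbb E\Big[\frac{w+2}3Z^2\Big].\tag{19}$$
It follows by Cauchy–Schwarz from $(w-1)^2\le\frac23(w+2)(w\log w-w+1)$. In that inequality, the right side minus the left side vanishes with its derivative at $w=1$, and has second derivative $\frac43(\log w+1/w-1)\ge0$.

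**Step 1. The trajectory divergence.** Let $D_t=\mathbb E[L_t\log L_t]$. As in [11], we start from the KL chain rule, here in the direction
$$D_0=0,\qquad D_{t+1}=D_t+\tilde{\mathbb E}K(s_t).$$
Put $e_{i,t}=\lambda_i^{-1}\log\mathbb Ee^{\lambda_iK_i(s_t)}$, or $e_{i,t}=\epsilon_i$ if $\lambda_i=\infty$. Concavity of the logarithm and (6) give $(1-\gamma)\sum_t\gamma^te_{i,t}\le\epsilon_i$.

By (18), $\tilde{\mathbb E}K_i(s_t)\le e_{i,t}+D_t/\lambda_i$. Hence
$$D_{t+1}\le(1+\theta/c)D_t+e_{\mu,t}+e_{\sigma,t}.$$
Unroll this recursion and sum the geometric series. Since $1-\gamma(1+\theta/c)=(1-\gamma)(1-\theta)>0$, we obtain
$$\mathbf E[L\log L]\le\frac{\gamma(\epsilon_\mu+\epsilon_\sigma)}{(1-\gamma)(1-\theta)}=c\kappa .$$
Jensen's inequality gives $\mathbf EK_i\le\epsilon_i$, so also $\mathbf E[L^+\log L^+]=\gamma\,\mathbf EK\le c\kappa$.

**Step 2. The change of measure.** Regard $\mathbf E$ as an expectation over a trajectory and an independent geometric time. Let $w$ be $L$ or $L^+$. By (18), $\mathbf E[wK_i]\le\kappa_i$, and we already have $\mathbf EK_i\le\kappa_i$. In particular Lemma 3.2 applies.

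By Lemma 3.1, we can write $h=h_0-h_1$ with
$$h_0=\max\{h,-\sqrt{nK_\sigma}\},\qquad h_0^2\le nK_\sigma,\qquad0\le h_1\le K_\sigma .$$
Inequality (19) now gives
$$|\mathbf E[(w-1)\bar A]|\le2\delta\sqrt c\,\kappa,\qquad|\mathbf E[(w-1)h_0]|\le\sqrt{2cn\kappa\kappa_\sigma}.$$
Both $\mathbf E[wh_1]$ and $\mathbf Eh_1$ lie in $[0,\kappa_\sigma]$, so $|\mathbf E[(w-1)h_1]|\le\kappa_\sigma$.

Substituting these estimates with $w=L$ into (3) proves (7). Substituting them with $w=L^+$ into (16) proves the statement for $F^+$. ∎

### E. Proofs for Section 4

**Proposition 4.1.** The states are pairs $(t,z)$, starting from $(0,0)$, and $\pi=\mathcal N(0,I_n)$. Put $m=\sqrt{2\epsilon}$ and $v=\frac12\sqrt{\epsilon/n}$, and let $a^{(1)}$ be the first action coordinate.

- At even $t$, the reward is $-\delta\,\mathrm{sgn}(z)\,\mathrm{sgn}(a^{(1)})$, and $z$ moves to $z+a^{(1)}$. The new policy shifts the mean of $a^{(1)}$ by $m$.
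- At odd $t$, the reward is zero and $z$ is unchanged. The new policy is $\mathcal N(0,e^{-2v\,\mathrm{sgn}(z)}I_n)$.

The function $T_\pi$ is constant, so $A=r$. Also $K_\mu\le\epsilon$ and $K_\sigma\le nv^2e^{2v}\le\epsilon$.

At times $2j-1$ and $2j$, the law of $z$ is $\mathcal N(0,j)$ under $\pi$ and $\mathcal N(jm,j)$ under $\tilde\pi$. By symmetry, $F_\pi(\tilde\pi)=J_T(\pi)$. With $\chi(u)=\Pr(|\xi|\le u)$ for standard normal $\xi$,
$$F_\pi(\tilde\pi)-J_T(\tilde\pi)=\sum_{j\ge1}\chi(m\sqrt j)\big[\gamma^{2j}\delta\chi(m)+\gamma^{2j-1}\alpha nv\big].$$

Let $H=1/(1-\gamma)\ge2$. For $j\le H$, we have $m\sqrt j\le\sqrt2$ and $\gamma^{2j}\ge\frac1{16}$. On $[0,\sqrt2]$, concavity gives $\chi(u)\ge u/2$. So the $j$-th term is at least $\sqrt{2j}\,(\delta+\alpha\sqrt n)\epsilon/64$. The claim follows from $\sum_{j\le H}\sqrt j\ge\frac23\lfloor H\rfloor^{3/2}\ge H^{3/2}/3$. ∎

**Corollary 4.2.** The reaches are $(x/\lambda_\mu)^{1/p}$ and $(x/\lambda_\sigma)^{1/q}$. If $\min\{p,q\}<1$, then $x_{t+1}/x_t\to\infty$, and $S=\infty$.

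Otherwise, let $\Lambda$ be the left side of (8). Then $\Lambda x\le G(x)\le\Lambda x+O(x^{1-\eta})$ for some $\eta>0$. If $\Lambda=1$, the orbit grows subexponentially and $S<\infty$. If $\Lambda>1$, then $\sum_tx_t^{-\eta}<\infty$, so $x_t\asymp\Lambda^t$. In this case $S<\infty$ exactly when $\gamma\Lambda^{1/q}<1$. Theorem 3.3 now gives the first statement.

For the regions (6), sufficiency is Theorem 3.4. For necessity, apply Theorem 3.3(b) to $\Phi_i(u)=(e^{\lambda_iu}-1)/\lambda_i$, and use $\lambda_i^{-1}\log\mathbf Ee^{\lambda_iK_i}\le\mathbf E\Phi_i(K_i)$. ∎

**Corollary 4.3.** If $R_\sigma$ is convex and superlinear, both series diverge. Otherwise $e^{x/p}\le G(x)\le2e^x$ for large $x$. For large $x_0$, this implies
$$\frac{x_{t+1}}{2p}\ge\exp\Big(\frac{x_t}{2p}\Big),\qquad x_{t+1}+1\le\exp(x_t+1).$$
So $\mathrm{tow}(t)\le x_t\le\mathrm{tow}(t+j)$ for some fixed $j$, and the two series converge or diverge together. A fixed iterated logarithm of $\mathrm{tow}(t)$ grows faster than every geometric sequence, so iterated exponential shapes fail.

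For the last claim, use the construction of Appendix C with $\Phi_\mu(u)=u+u^2$ and $\Phi_\sigma(u)=e^{4u}-1$. On the chain, (9) and $K_\sigma\ge1$ give
$$D_{KL}(\pi\|\tilde\pi)=v_t+\tfrac12(1+m_t^2)e^{-2v_t}-\tfrac12\le(\tfrac12+K_\mu)e^{2K_\sigma+1}\le6\Psi .$$
At $\star$, we have $D_{KL}(\pi\|\tilde\pi)=k(-v_\star)\le k(v_\star)\le\Psi$. The two averaged divergences therefore sum to at most $7\,\mathbf E\Psi$, and it suffices to run the construction with $\epsilon/7$. ∎
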